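\documentclass[12pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bh}{\widehat{\beta}_T}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}

\begin{document}

\title{A Short Proof of Bayesian Consistency for Auxiliary Model-Based ABC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given that approximate Bayesian computation (ABC) is Bayesian consistent when draws are selected using the maximum likelihood estimator (MLE), or the score, of an auxiliary model. The proof rests on the observation that accepting every badly behaved simulation can only increase the share of such simulations in the output. This gives a one-line, finite sample inequality that covers both selection criteria, and both fixed and shrinking tolerances, with no separate estimate of the acceptance probability. Consistency at a prescribed parameter value needs a prior mass and separation condition, without which it is shown to fail. On average over the prior, the three original assumptions are shown to suffice for the MLE criterion, however quickly the tolerance vanishes.\medskip

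\noindent\emph{Keywords:} Likelihood-free methods, posterior consistency, indirect inference, auxiliary score, state space models.\medskip

\noindent\emph{JEL Classification:} C11, C15, C22
\end{abstract}

\section{Introduction}

Approximate Bayesian computation (ABC) delivers inference in models that are easy to simulate but whose likelihood is out of reach. A draw from the prior is kept when the data it generates resemble the observed data, as judged by a summary statistic. One way to build that statistic is to fit a tractable \textit{auxiliary} model (Drovandi \textit{et al.}, 2011), as in indirect inference (Gouri\'eroux \textit{et al.}, 1993) and the efficient method of moments (Gallant and Tauchen, 1996). Martin \textit{et al.} (2014) develop this approach for state space models. Their main theoretical result is Bayesian consistency: as the sample size $T$ grows and the tolerance $\varepsilon$ declines, the ABC posterior collapses onto the true parameter, whether matching uses the auxiliary maximum likelihood estimator (MLE) or the auxiliary score, and whatever the weighting matrix.

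Their argument finds the limit of the selection criterion for a single draw. It leaves open the effect of \textit{conditioning} on acceptance, which can give great weight to rare simulations. Frazier \textit{et al.} (2015) revisit the question assuming convergence that is uniform over a compact parameter space, and later work takes two main routes. For fixed $\varepsilon$, dominated convergence is applied to the numerator and denominator of the posterior, which identifies the limit when the boundary of the acceptance region has no prior mass (Jiang \textit{et al.}, 2018, Miller and Dunson, 2019, Nguyen \textit{et al.}, 2020). For shrinking $\varepsilon$, one restricts the observed data to a good event, bounds the numerator from above, bounds the acceptance probability from below, and balances the two using deviation and prior mass conditions (Frazier \textit{et al.}, 2018, Bernton \textit{et al.}, 2019, Legramanti \textit{et al.}, 2025, Nguyen, 2026). Martin \textit{et al.} (2019) give a result of this second kind for auxiliary likelihoods.\footnote{Nguyen \textit{et al.} (2025) also obtain concentration under weak conditions on the discrepancy. We have not examined their proofs, and the comparisons made here do not extend to them.}

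We replace both routes by one inequality. The idea is to enlarge the acceptance region by all simulations whose criterion is far from its limit. This can only raise the share of such simulations among those accepted. But the enlarged region contains \textit{every} draw whose limiting criterion is small, so there is no acceptance probability left to estimate. Consistency then follows from convergence in probability of the criterion. For a fixed tolerance the saving over dominated convergence, itself a short argument, is modest: one limit is taken in place of two, and the boundary plays no role. The larger saving is that a shrinking tolerance needs no second argument, since it suffices to take expectations in the same inequality.

Section \ref{abc} fixes notation and proves the inequality. Sections \ref{mle} and \ref{score} deduce consistency for the MLE and the score, which completes the proof. The statement includes a condition at the true value that is left tacit in Martin \textit{et al.} (2014). Section \ref{role} shows that the claim is false without some such condition, and then proves a version, averaged over the prior, that uses their three assumptions alone. Section \ref{end} contains closing remarks.

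\section{Accept/reject ABC\label{abc}}

\subsection{Outline and notation}

Let the static parameter $\phi$ range over a Borel set $\Phi\subset\mathbb{R}^p$, with a proper prior $\Pi$. Write $P_\phi$ for the law of the observable sequence once the states are integrated out, assumed measurable in $\phi$. No other feature of the state space model is used. The data $\y$ have law $P_{\phi_0}$, and the algorithm proposes pairs $(\phi,\z)$, independently of $\y$, from
\[
Q(d\phi,d\z)=\Pi(d\phi)P_\phi(d\z).
\]
Given a measurable criterion $d_T(\y,\z)\geq0$, computed from the first $T$ terms of each sequence, a pair is retained if it lies in
\[
A=A(\y)=\{(\phi,\z):d_T(\y,\z)\leq\varepsilon\}.
\]
The retained parameters are draws from the ABC posterior,
\[
\Pi_{T,\varepsilon}(N\mid\y)=Q(\phi\in N\mid A).
\]
Bayesian consistency means that the mass of $N_\delta=\{\phi:\|\phi-\phi_0\|\geq\delta\}$ vanishes in the limit, for every $\delta>0$. If $Q(A)=0$ we give every probability conditional on $A$ the value one, so that accepting nothing counts as a failure.

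\subsection{Enlarging the acceptance region}

Let $D:\Phi\to[0,\infty)$ be measurable. In what follows it will be the large sample limit of the criterion. For $r>0$, call a proposal \textit{bad} if it belongs to
\[
E=\{(\phi,\z):|d_T(\y,\z)-D(\phi)|>r\},
\]
and write $e_T(r;\y)=Q(E)$.

\begin{lemma}\label{key}
If $\Pi(D\leq r)>0$ then, for every $T$ and $\y$,
\begin{equation}
\Pi_{T,2r}(D>3r\mid\y)\leq\frac{e_T(r;\y)}{\Pi(D\leq r)}.\label{bound}
\end{equation}
\end{lemma}

\begin{proof}
Take $\varepsilon=2r$. An accepted proposal with $D>3r$ is bad, and a proposal with $D\leq r$ is either accepted or bad. Hence
\[
Q(D>3r\mid A)\;\leq\;Q(E\mid A)\;\leq\;Q(E\mid A\cup E)\;=\;\frac{Q(E)}{Q(A\cup E)}\;\leq\;\frac{Q(E)}{\Pi(D\leq r)}.
\]
The second step adds $Q(E\setminus A)$ to the numerator and denominator of a fraction that is at most one. (If $Q(A)=0$, both sides of that step equal one.)
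\end{proof}

The right-hand side of (\ref{bound}) is an error probability divided by a prior mass, a form familiar from Schwartz (1965). It also appears in the ABC bounds cited above, where it is reached through separate estimates of the numerator and denominator.

\section{Consistency of auxiliary model-based ABC}

\subsection{Selection via the MLE\label{mle}}

Let $L_a(\z;\beta)$, $\beta\in\mathcal{B}\subset\mathbb{R}^k$, be the auxiliary log-likelihood of $T$ observations, with measurable maximizer $\bh(\z)$. For any positive definite $\Omega$, put $\|u\|_\Omega=(u'\Omega u)^{1/2}$ and
\begin{equation}
d_T(\y,\z)=\|\bh(\y)-\bh(\z)\|_\Omega.\label{dmle}
\end{equation}
The assumptions of Martin \textit{et al.} (2014) are the following.

\begin{description}
\item[(A1)] For each $\phi$ there is a non-random function $L_\infty(\phi,\cdot)$ such that, $P_\phi$-almost surely, $\sup_\beta|T^{-1}L_a(\z;\beta)-L_\infty(\phi,\beta)|\to0$.

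\item[(A2)] For each $\phi$, the function $L_\infty(\phi,\cdot)$ is maximized at a single point $b(\phi)$. As usual, this is understood in the well-separated sense: every maximizing sequence converges to $b(\phi)$.\footnote{This reading is automatic if $\mathcal{B}$ is compact and $L_\infty(\phi,\cdot)$ is continuous. We use (A1) and (A2) only to obtain (\ref{conv}), which Martin \textit{et al.} also take as their starting point.}

\item[(A3)] The binding function $b$ is one-to-one.
\end{description}

The limiting criterion is $D(\phi)=\|b(\phi_0)-b(\phi)\|_\Omega$, which by (A3) vanishes only at $\phi_0$.\footnote{Measurability need not be assumed. If real statistics $U_T$ converge $P_\phi$-almost surely to a constant $u(\phi)$ for each $\phi$, then $\arctan u(\phi)=\lim_T\int\arctan U_T\,dP_\phi$ is measurable. This applies to the coordinates of $b$, and to the function $D$ of Section \ref{score}.} The tacit condition is that this zero is visible to the prior and well separated:

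\begin{description}
\item[(R)] $\Pi(D\leq r)>0$ for every $r>0$, and $\inf_{N_\delta}D>0$ for every $\delta>0$.
\end{description}

Condition (R) follows from (A3) when $\Phi$ is compact, $D$ is continuous and $\phi_0$ is in the support of $\Pi$. In particular it holds under the conditions of Frazier \textit{et al.} (2015).

\begin{theorem}\label{main}
Assume (A1)--(A3) and (R), and let $\delta>0$.
\begin{enumerate}
\item[(i)] For $P_{\phi_0}$-almost every $\y$, and every sufficiently small $\varepsilon>0$,
\[
\lim_{T\to\infty}\Pi_{T,\varepsilon}(N_\delta\mid\y)=0.
\]
\item[(ii)] Let $h_T(r)=\mathbb{E}_{\phi_0}[e_T(r;\y)]/\Pi(D\leq r)$. If $\varepsilon_T\to0$ and $h_T(\varepsilon_T/2)\to0$, then $\Pi_{T,\varepsilon_T}(N_\delta\mid\y)\to0$ in $P_{\phi_0}$-probability. Every sequence $\varepsilon_T$ that tends to zero slowly enough qualifies.
\end{enumerate}
\end{theorem}

Part (i) is the result of Martin \textit{et al.} (2014), in which $T\to\infty$ first and $\varepsilon\to0$ afterwards. Part (ii) is the simultaneous limit studied in later work.

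\begin{proof}
Since $\bh(\z)$ maximizes $L_a(\z;\cdot)$, the standard comparison (van der Vaart, 1998, Theorem 5.7) gives
\[
0\leq L_\infty(\phi,b(\phi))-L_\infty(\phi,\bh(\z))\leq2\sup_\beta|T^{-1}L_a(\z;\beta)-L_\infty(\phi,\beta)|.
\]
By (A1) and (A2), therefore,
\begin{equation}
\bh(\z)\to b(\phi)\quad P_\phi\text{-almost surely, for each }\phi.\label{conv}
\end{equation}
So for almost every $\y$ we have $d_T(\y,\z)\to D(\phi)$ almost surely under $Q$, and hence $e_T(r;\y)\to0$ for all $r>0$. Once $3r<\inf_{N_\delta}D$, Lemma \ref{key} gives
\[
\Pi_{T,2r}(N_\delta\mid\y)\leq e_T(r;\y)/\Pi(D\leq r).
\]
Holding $r$ fixed proves (i). Taking expectations, with $r=\varepsilon_T/2$, proves the convergence in (ii).

For the last assertion, $h_T(r)$ is non-increasing in $r$ and, by bounded convergence, tends to zero for fixed $r$. Choose $T_1<T_2<\cdots$ with $h_T(1/j)\leq1/j$ for $T\geq T_j$. It then suffices that $\varepsilon_T\geq2/j$ for $T_j\leq T<T_{j+1}$.
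\end{proof}

The rates in the literature follow by substitution. Suppose that the event $\|\bh(\z)-b(\phi)\|>u$ has probability at most a constant times $(uv_T)^{-\kappa}$, both under $Q$ and at $\phi=\phi_0$, where $v_T\to\infty$. Suppose also that $\Pi(D\leq r)$ is at least a positive constant times $r^m$ for small $r$. Since
\[
|d_T(\y,\z)-D(\phi)|\leq\|\bh(\y)-b(\phi_0)\|_\Omega+\|\bh(\z)-b(\phi)\|_\Omega,
\]
we get $h_T(r)=O(r^{-m-\kappa}v_T^{-\kappa})$. Part (ii) thus applies when $\varepsilon_T^{m+\kappa}v_T^\kappa\to\infty$, which for $m=k$ is the restriction on the tolerance in Martin \textit{et al.} (2019, Theorem 1). Taking $r$ in (\ref{bound}) to be a large multiple of $v_T^{-\kappa/(m+\kappa)}$ gives the concentration rate for $b(\phi)$ that Frazier \textit{et al.} (2018) obtain under polynomial tails.

\subsection{Selection via the score\label{score}}

Write $S_T(\z;\beta)=T^{-1}\partial L_a(\z;\beta)/\partial\beta$. For any positive definite $\Sigma$, the score criterion is
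\begin{equation}
d_T(\y,\z)=\|S_T(\z;\bh(\y))\|_\Sigma.\label{dscore}
\end{equation}
The further conditions that Martin \textit{et al.} (2014) impose here can be stated as follows.

\begin{description}
\item[(A4)] $L_a$ is continuously differentiable in $\beta$. For each $\phi$, $S_T(\z;\cdot)$ converges uniformly, $P_\phi$-almost surely, to $S_\infty(\phi,\cdot)=\partial L_\infty(\phi,\cdot)/\partial\beta$, whose unique zero is $b(\phi)$.
\end{description}

Now put $D(\phi)=\|S_\infty(\phi,b(\phi_0))\|_\Sigma$, which by (A3) and (A4) again vanishes exactly at $\phi_0$. \textit{With (A4) added, and (R) referring to this $D$, Theorem \ref{main} holds for the score criterion.} Indeed, $S_\infty(\phi,\cdot)$ is continuous, as a uniform limit of continuous functions. So whenever $\bh(\y)\to b(\phi_0)$,
\begin{align*}
|d_T(\y,\z)-D(\phi)|\leq{}&\sup_\beta\|S_T(\z;\beta)-S_\infty(\phi,\beta)\|_\Sigma\\
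&+\|S_\infty(\phi,\bh(\y))-S_\infty(\phi,b(\phi_0))\|_\Sigma\;\to\;0
\end{align*}
almost surely under $Q$. This convergence is all that the proof of Theorem \ref{main} required of the criterion. For the same reason, $\Omega$ and $\Sigma$ may be replaced by estimates computed from $\y$ that converge to them almost surely.

The two posteriors therefore have the same degenerate limit, in the exactly identified and over-identified cases alike, and no second derivatives are needed to see this. Martin \textit{et al.} also compare the criteria at fixed $T$, and we recall their expansion, in integral form, for use below. If $\mathcal{B}$ is convex, $L_a$ is twice continuously differentiable and $\bh(\z)$ is interior, then
\begin{equation}
S_T(\z;\bh(\y))=H_T\,[\bh(\y)-\bh(\z)],\label{hess}
\end{equation}
where $H_T$ is the average of $\partial S_T(\z;\beta)/\partial\beta'$ over the segment joining the two estimates. When $H_T$ is non-singular, (\ref{dmle}) and (\ref{dscore}) vanish together, so the same proposals survive all positive tolerances under either criterion.

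\section{The role of condition (R)\label{role}}

\subsection{Consistency at a prescribed value}

Assumptions (A1)--(A4) cannot by themselves give consistency at every $\phi_0$. If the prior gives no mass to a neighbourhood of $\phi_0$, no draw from that neighbourhood is ever proposed. Nor is full prior support enough. Take a uniform prior on $\Phi=[0,1]$ and the linear Gaussian model
\[
y_t=x_t+w_t,\qquad x_t=g(\phi)+u_t,
\]
with independent $N(0,1/2)$ disturbances, where $g$ exchanges the points $1/2$ and $1$ and fixes all others. Let the auxiliary model be i.i.d.\ $N(\beta,1)$ with $\beta\in[-2,2]$. Then (A1)--(A4) hold with $b=g$. For $\phi_0=1/2$ and unit weights, both criteria have $D(\phi)=1-\phi$ for almost all $\phi$. By Lemma \ref{key}, the posterior with tolerance $2r$ concentrates on $[1-3r,1]$, away from the true value.

The enlargement step also determines what happens when separation fails. For $0<r<\varepsilon$ we have $A\setminus E\subset\{D\leq\varepsilon+r\}$ and $A\cup E\supset\{D\leq\varepsilon-r\}$. Under the first half of (R), then, for any Borel set $N$,
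\[
\Pi_{T,\varepsilon}(N\mid\y)\leq Q(\{\phi\in N\}\cup E\mid A\cup E)\leq\frac{\Pi(N\cap\{D\leq\varepsilon+r\})+e_T(r;\y)}{\Pi(D\leq\varepsilon-r)}.
\]
Suppose that $\Pi(D=\varepsilon)=0$, which excludes only countably many tolerances. Letting $T\to\infty$ and then $r\to0$, for both $N$ and its complement, gives $\Pi_{T,\varepsilon}(N\mid\y)\to\Pi(N\mid D\leq\varepsilon)$ almost surely. This is the fixed tolerance limit of Jiang \textit{et al.} (2018) and Miller and Dunson (2019). Along such tolerances, consistency in the iterated limit holds if and only if $\Pi(N_\delta\mid D\leq\varepsilon)\to0$ as $\varepsilon\to0$, for all $\delta>0$.

\subsection{Consistency under (A1)--(A3) alone}

If the true value is averaged over the prior, in the spirit of Doob (1949), both (R) and the restriction on the tolerance can be dropped. We consider any criterion for which there are constants $0<c\leq C$ with
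\begin{equation}
c\,\|\bh(\y)-\bh(\z)\|\leq d_T(\y,\z)\leq C\,\|\bh(\y)-\bh(\z)\|\quad\text{for all }T,\y,\z.\label{comp}
\end{equation}
The MLE criterion satisfies (\ref{comp}) for every $\Omega$. The score criterion does so if (\ref{hess}) holds with the singular values of $H_T$ uniformly bounded away from zero and infinity.

\begin{theorem}\label{avg}
Assume (A1)--(A3) and (\ref{comp}). For every $\delta>0$,
\begin{equation}
\int\Pi_{T,\varepsilon}(\|\phi-\phi_0\|\geq\delta\mid\y)\,Q(d\phi_0,d\y)\to0\label{risk}
\end{equation}
as $T\to\infty$ and $\varepsilon\downarrow0$, in either order or at any relative speed.
\end{theorem}

\begin{proof}
The place of Lemma \ref{key} is taken by the bound
\begin{equation}
\int Q(F\mid A(\y))\,Q(d\phi_0,d\y)\leq M\,Q(F),\qquad M=\lceil2\sqrt{k}\,C/c\rceil^k,\label{cover}
\end{equation}
valid for every event $F$, every $T$ and every $\varepsilon>0$. Its proof is the covering argument used in kernel regression by Devroye and Wagner (1980) and Spiegelman and Sacks (1980).

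Let $\mu$ be the law of $\bh$ under $Q$. If $\bh(\y)$ lies in a cube $G$ of diameter at most $\varepsilon/C$, then $Q(A(\y))\geq\mu(G)$. Since countably many such cubes cover $\mathbb{R}^k$, we have $Q(A(\y))>0$ for $Q$-almost every $\y$. Now fix $\z$ and consider
\[
\int\frac{\mathbb{I}\{d_T(\y,\z)\leq\varepsilon\}}{Q(A(\y))}\,Q(d\phi_0,d\y).
\]
The indicator confines $\bh(\y)$ to a cube of side $2\varepsilon/c$, which splits into $M$ cubes $G$ of diameter at most $\varepsilon/C$. Each contributes at most $\mu(G)/\mu(G)=1$, or nothing if $\mu(G)=0$. The integral is thus at most $M$. Integrating it over $(\phi,\z)\in F$ gives (\ref{cover}), by Tonelli's theorem.

Next fix $\gamma>0$. Lusin's theorem states that a Borel map, here $b$, has a continuous restriction to some compact $K\subset\Phi$ with $\Pi(K)>1-\gamma$. By compactness and (A3), there is an $r>0$ such that $\|b(\phi)-b(\phi')\|>3r$ whenever $\phi,\phi'\in K$ and $\|\phi-\phi'\|\geq\delta$. Put
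\[
F_T=\{(\phi,\z):\phi\notin K\text{ or }\|\bh(\z)-b(\phi)\|>r\}.
\]
By (\ref{conv}), there is a $T_0$ with $Q(F_T)<\gamma$ for all $T\geq T_0$.

Let $\varepsilon\leq cr$. If $(\phi,\z)\in A(\y)$ and neither $(\phi_0,\y)$ nor $(\phi,\z)$ lies in $F_T$, the triangle inequality gives $\|b(\phi)-b(\phi_0)\|\leq3r$, and so $\|\phi-\phi_0\|<\delta$. By (\ref{cover}), the integral in (\ref{risk}) is therefore at most $(1+M)Q(F_T)<(1+M)\gamma$, for all $T\geq T_0$ and all $0<\varepsilon\leq cr$. As $\gamma$ is arbitrary, the result follows.
\end{proof}

\section{Conclusions and Discussion\label{end}}

Consistency of auxiliary model-based ABC follows from the convergence of the selection criterion at each parameter value, together with the inequality $Q(E\mid A)\leq Q(E\mid A\cup E)$. The inequality is elementary, and the contribution lies in using it to remove the acceptance probability from the problem. The MLE and the score, fixed and shrinking tolerances, and the known polynomial rates are then all handled by one bound. Theorem \ref{avg}, which we have not seen stated elsewhere, shows that on average over the prior the MLE criterion needs no continuity, compactness or tail condition beyond (A1)--(A3).

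These results concern only where the posterior concentrates. They do not describe its limiting shape, for which see Frazier \textit{et al.} (2018), and they do not assert that the MLE and score posteriors agree in finite samples.

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}

\item Bernton, E., Jacob, P.E., Gerber, M. and Robert, C.P. (2019). Approximate Bayesian computation with the Wasserstein distance. \textit{J. R. Statist. Soc. B}, 81, 235--269.

\item Devroye, L. and Wagner, T.J. (1980). Distribution-free consistency results in nonparametric discrimination and regression function estimation. \textit{Ann. Statist.}, 8, 231--239.

\item Doob, J.L. (1949). Application of the theory of martingales. In \textit{Le Calcul des Probabilit\'es et ses Applications}, CNRS, Paris, 23--27.

\item Drovandi, C.C., Pettitt, A.N. and Faddy, M.J. (2011). Approximate Bayesian computation using indirect inference. \textit{J. R. Statist. Soc. C}, 60, 317--337.

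\item Frazier, D.T., Martin, G.M. and Robert, C.P. (2015). On consistency of approximate Bayesian computation. arXiv:1508.05178.

\item Frazier, D.T., Martin, G.M., Robert, C.P. and Rousseau, J. (2018). Asymptotic properties of approximate Bayesian computation. \textit{Biometrika}, 105, 593--607.

\item Gallant, A.R. and Tauchen, G. (1996). Which moments to match? \textit{Econometric Theory}, 12, 657--681.

\item Gouri\'eroux, C., Monfort, A. and Renault, E. (1993). Indirect inference. \textit{J. Appl. Econometrics}, 8, S85--S118.

\item Jiang, B., Wu, T.-Y. and Wong, W.H. (2018). Approximate Bayesian computation with Kullback--Leibler divergence as data discrepancy. \textit{Proceedings of AISTATS}, PMLR 84.

\item Legramanti, S., Durante, D. and Alquier, P. (2025). Concentration of discrepancy-based approximate Bayesian computation via Rademacher complexity. \textit{Ann. Statist.}, 53; arXiv:2206.06991.

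\item Martin, G.M., McCabe, B.P.M., Maneesoonthorn, W. and Robert, C.P. (2014). Approximate Bayesian computation in state space models. arXiv:1409.8363.

\item Martin, G.M., McCabe, B.P.M., Frazier, D.T., Maneesoonthorn, W. and Robert, C.P. (2019). Auxiliary likelihood-based approximate Bayesian computation in state space models. \textit{J. Comput. Graph. Statist.}, 28, 508--522.

\item Miller, J.W. and Dunson, D.B. (2019). Robust Bayesian inference via coarsening. \textit{J. Amer. Statist. Assoc.}, 114, 1113--1125.

\item Nguyen, H.D. (2026). On the minimax-rate optimality of approximate Bayesian computation in nonparametric problems. arXiv:2608.15648.

\item Nguyen, H.D., Arbel, J., L\"u, H. and Forbes, F. (2020). Approximate Bayesian computation via the energy statistic. \textit{IEEE Access}, 8; arXiv:1905.05884.

\item Nguyen, H.D., Nguyen, T., Arbel, J. and Forbes, F. (2025). Revisiting concentration results for approximate Bayesian computation. \textit{Bayesian Analysis}.

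\item Schwartz, L. (1965). On Bayes procedures. \textit{Z. Wahrsch. Verw. Gebiete}, 4, 10--26.

\item Spiegelman, C. and Sacks, J. (1980). Consistent window estimation in nonparametric regression. \textit{Ann. Statist.}, 8, 240--246.

\item van der Vaart, A.W. (1998). \textit{Asymptotic Statistics}. Cambridge University Press.

\end{list}

\end{document}
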